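# Turning Any Short Sketch into a Private, Joinable One

Claude

*Autonomous unpublished manuscript*

## Abstract

Which questions about a join can be answered when one dataset is available only through a differentially private sketch, published in advance? Known constructions cover sums and a few other statistics, each by exploiting the structure of a particular sketch. This paper shows that no structure is needed. Any randomized $k$-bit sketch, and even any interactive $k$-bit protocol, can be replaced by one $\varepsilon$-differentially private publication. From it, a receiver can approximate the distribution of the answer it would have obtained on a dataset differing from the true one in $O(2^k\log n/\varepsilon^2)$ of at most $n$ rows. This bound is optimal up to the logarithm. The result extends to sketches of unbounded length, provided that nearby datasets produce few distinct messages. Every purely private mechanism is such a sketch, so this counting condition characterizes private publication up to polynomial changes in the parameters. The results are information-theoretic: the sender's computation is not efficient.

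## 1 Introduction

Suppose two organizations could estimate a statistic of their joined data by exchanging a few bits, if privacy were no concern. Can one of them instead publish something private, once, and let the other finish alone?

Cook, Shyani and Mishra [10] showed how to do this for sums over a join on unique identifiers, when the sender has one column with few values. Their method relies on each person affecting one counter of a count sketch. Many natural uses lack this property. For example, a hospital may cluster all of its clinical notes and offer each patient's cluster as the column to be joined. One patient's notes can then change everyone's label. In other cases the statistic is not a sum, or the only known way to estimate it is interactive.

**The Repository Setting.** We use the model of [10]. A *sender* holds a dataset $D$ and publishes one differentially private message. Later a *receiver* combines the message with its own input $x$, which describes its dataset and its question. The sender never learns $x$. Accuracy is required for each fixed pair $(D,x)$, with good probability over the publication.

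**Problem statement.** We would like to import non-private solutions into this model without examining how they work.

**Problem 1.1.** *Given an arbitrary randomized sketch or communication protocol, construct a single differentially private publication that answers the same questions with nearly the same accuracy.*

**Contributions.** We solve Problem 1.1 and determine its cost.

(1) **Method.** Theorem 5.1 privatizes every sketch and protocol. Suppose $k$ bits suffice to estimate a sensitivity-1 statistic within $\Delta$ with probability $\frac12+\eta$. Then a non-interactive, purely private publication achieves error
$$\Delta+O\!\left(\frac{2^k\log n}{\eta^2\varepsilon^2}\right).$$
The bound does not depend on the number of columns, their domains, or the number of rounds. Theorem 5.4 extends the method to several senders.

(2) **Optimality.** Theorem 6.1 shows that the dependence on $k$, $\eta$ and $\varepsilon$ is the best possible, even for approximate privacy.

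(3) **Characterization.** Length can be replaced by a local count of messages. Theorem 6.2 shows that a bound on this count is also necessary for privacy.

## 2 Related Work

**Private Sketches.** Privacy has been established for random projections [4], count sketches [10, 24], and cardinality sketches [11, 17]. Functions in a kernel space can be released when their sensitivity in that space is small [16]. For linear queries, factorization mechanisms are optimal in several regimes [14]. Each of these results uses some control over how one row affects the sketch. We assume none.

**Vertically Partitioned Data.** The closest result is due to McGregor et al. [21]. They make a *deterministic* two-party protocol for a sensitivity-1 function private, with additional error $O(kr/\varepsilon)$ for $k$ bits and $r$ rounds. Deterministic protocols cannot estimate even the size of a join with few bits. We treat randomized protocols, and we also remove the interaction. Chen et al. [9] prove a nearly linear two-party lower bound for a sum of small blocks. Such a sum is easy to estimate by sampling, which already suggests that the randomized case costs more. Recent work treats specific tasks, such as regression [2] and testing whether to share data [15].

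**Black-Box Privacy.** Sample-and-aggregate [23] applies to statistics that can be estimated from small parts of the dataset. Inverse sensitivity [1], privacy wrappers [20] and the transformation of [5] release the value of a function known to the curator. Equivalences between privacy and replicability [7] assume independently sampled rows. Here the dataset is arbitrary, the question is unknown to the sender, and a sketch is correct only for most of its coins.

**Techniques.** Lemma 4.1 is related to Minty's extension theorem for $\frac12$-Hölder maps into Hilbert space [22]. We additionally need the values to be mixtures over nearby datasets. Publishing one biased bit per public sample follows Bassily and Smith [3]. Lemma 4.2 uses Lipschitz extension, as in [6, 19]. The lower bound adapts information arguments from [12, 21], and the converse in Theorem 6.2 uses correlated sampling [18].

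## 3 Preliminaries

**Datasets.** Fix a finite set of possible rows. Its size appears in none of our bounds. Let $\mathcal D$ be a family of sets of at most $n\ge2$ rows, closed under taking subsets. Keyed tables with any number of columns are an example. Write $d(D,D')=|D\triangle D'|$. A statistic $F(D,x)$ has *sensitivity 1* if $|F(D,x)-F(D',x)|\le d(D,D')$ for all $D,D',x$.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private [13] if $\Pr[\mathcal M(D)\in A]\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta$ for every event $A$ whenever $d(D,D')=1$. It is $\varepsilon$-private if $\delta=0$. Throughout, $0<\varepsilon\le1$.

**Sketches.** A *sketch* maps $D$ and public coins $\rho$ to a message $\mathrm{Sk}(D,\rho)$ in a countable set. A *decoder* is a real function $a(\rho,m)$, with the receiver's input built in. Any coins of the decoder are included in $\rho$. The answer is $\mathrm{Ans}(D)=a(\rho,\mathrm{Sk}(D,\rho))$.

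**Definition 3.1.** Let $K\ge1$ and $B\in(0,\infty]$. A sketch has *growth* $(K,B)$ if, for every $D$ and every integer $r\ge0$,
$$\mathbf E_\rho\,\bigl|\{\mathrm{Sk}(D',\rho):d(D,D')\le r\}\bigr|\le Ke^{r/B}.$$

Every $k$-bit sketch has growth $(2^k,\infty)$. The condition gives no privacy by itself, since it permits publishing someone's label in the clear.

**Protocols.** In a *$k$-bit protocol*, the coins $\rho$ determine a binary tree of depth $k$. Each internal node belongs to one party, who chooses a child using its input and $\rho$. The answer is a function of $\rho$, the leaf reached, and $x$. A leaf is *consistent* with a party's input if its path agrees with all of that party's choices.

**Encodings.** We describe sketches and protocols in a common form. It consists of a measure space $(\Omega,\mu)$ and a set $E_D\subseteq\Omega$ for each dataset. The receiver holds functions $u\ge0$ and $a$ on $\Omega$. Writing $E_{D,r}=\bigcup_{d(D,D')\le r}E_{D'}$, we require
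$$\mu(E_D)=1,\qquad \Pr[\mathrm{Ans}(D)\le\theta]=\int_{E_D}u\,\mathbf 1[a\le\theta]\,d\mu,\tag{1}$$
$$\mu(E_{D,r})\le Ke^{r/B},\qquad \int_{E_{D,r}}u^2\,d\mu\le Ke^{r/B}.\tag{2}$$

For a sketch of growth $(K,B)$, let $\Omega$ consist of pairs $(\rho,m)$, and let $\mu$ be the law of $\rho$ times counting measure. Take $E_D=\{(\rho,\mathrm{Sk}(D,\rho))\}$ and $u=1$.

For a protocol, let $\Omega$ consist of pairs $(\rho,\ell)$, where $\ell$ is a leaf. Let $b$ be the number of receiver nodes above $\ell$. Given $\rho$, the leaf has measure $2^{-b}$. Let $E_D$ contain the leaves consistent with $D$. Set $u=2^b$ on leaves consistent with $x$, and $u=0$ elsewhere.

To check (1), note that the weights $2^{-b}$ of the leaves consistent with $D$ sum to one: they are the probabilities obtained by replacing the receiver's choices with fair coins. Also, exactly one leaf is consistent with both inputs. Replacing the sender's choices instead shows that $\sum 2^{b-k}=1$ over leaves consistent with $x$. Hence $\int u^2d\mu=2^k$, and (2) holds with $K=2^k$ and $B=\infty$.

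## 4 Method Overview

We first explain why the standard approaches fail, and then give the two algorithms.

### 4.1 Intuition and alternative approaches

**Add noise to the message.** One row may change the message for every value of $\rho$. Randomized response then leaves little signal, and repetition uses up the privacy budget.

**Send the message of a nearby dataset.** For a deterministic sketch, one can choose a message with probability that decays in the distance to a dataset producing it [21]. Now suppose the sketch reveals the label of a publicly sampled identifier. Once the coins are known, every message is produced by a dataset at distance at most 2. The chosen message therefore says little about the data.

**Solution: choose the nearby dataset before the coins.** We replace $D$ by a random nearby dataset that is independent of $\rho$, which preserves correctness. Its distribution is chosen so that the resulting distribution of messages changes slowly with $D$.

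**Lemma 4.1** (Smoothing)**.** *Let $(\phi_D)_{D\in\mathcal D}$ be vectors of norm at most 1 in a Hilbert space, and let $L\ge1$ be an integer. There are distributions $\pi_D$, each supported within distance $L$ of $D$, such that $\psi_D=\mathbf E_{D'\sim\pi_D}\phi_{D'}$ satisfies*
$$\|\psi_D-\psi_{D'}\|^2\le \frac{4\,d(D,D')}{L}\qquad\text{for all }D,D'.$$

We apply this to $\phi_D=\mathbf 1_{E_D}\in L_2(\mu)$. A sample from $\psi_D$ could still expose a person, so we publish only weakly biased bits. Call signs $s_1,\dots,s_N\in\{\pm1\}$ *ideal* if, given points $\omega_1,\dots,\omega_N$, they are independent with means $\tau\psi_D(\omega_i)$.

**Lemma 4.2** (Private signs)**.** *Let $\lambda\ge\ln(200n)$ and $\tau=\varepsilon/(16\lambda)$. For any $[0,1]$-valued functions $(\psi_D)_{D\in\mathcal D}$, there is an algorithm $\mathrm{Signs}(D,\omega)$ with the following properties.*

*(a) For every fixed $\omega=(\omega_1,\dots,\omega_N)$, it is $\varepsilon/2$-private.*

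*(b) Suppose a dataset $D$ and a distribution $q$ satisfy*
$$N\,\mathbf E_q(\psi_D-\psi_{D'})^2\le\tfrac23\lambda\,|D\setminus D'|\quad\text{for all }D'\subseteq D.$$
*If $\omega\sim q^N$, then $(\omega,\mathrm{Signs}(D,\omega))$ is within total variation distance $5ne^{-\lambda}$ of $\omega$ paired with ideal signs.*

Both lemmas are proved in Appendix A. It matters that the *squared* distance in Lemma 4.1 is linear in $d(D,D')$. This permits a union bound over all subsets of $D$, which is how we obtain pure privacy.

### 4.2 Protocol

Given an accuracy parameter $0<\eta\le\frac12$, set $\lambda=\ln(200n)$, $\tau=\varepsilon/(16\lambda)$, and
$$N=\left\lceil\Bigl(\frac{480K}{\tau\eta}\Bigr)^2\right\rceil,\qquad L=\left\lceil\frac{3N}{2K\lambda}\right\rceil,\qquad B_0=\frac{4N}{\varepsilon}+\frac{4L}{\eta}.$$
Thus
$$L=O\!\left(\frac{K\log n}{\eta^2\varepsilon^2}\right),\qquad B_0=O\!\left(\frac{K^2\log^2n}{\eta^3\varepsilon^3}\right).$$

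Let $w_D(\omega)=e^{-2r/B}$, where $r$ is least such that $\omega\in E_{D,r}$. If there is no such $r$, let $w_D(\omega)=0$. Let $q_D$ have density $w_D/(4K)$ on $\Omega$, with its remaining mass on a new symbol $\bot$. Appendix B verifies that this is a distribution. Set $\psi_D(\bot)=u(\bot)=a(\bot)=0$.

---

**Algorithm 1** `Sender`

1. Obtain $\psi_D$ from Lemma 4.1, applied to the functions $\mathbf 1_{E_D}$ with radius $L$.
2. Draw $\omega_1,\dots,\omega_N$ independently from $q_D$.
3. Publish $\omega$ and $s=\mathrm{Signs}(D,\omega)$.

---

**Algorithm 2** `Receiver`

1. Download $\omega$ and $s$.
2. Return the function $\displaystyle \hat G(\theta)=\frac{4K}{N\tau}\sum_{i=1}^N s_i\,u(\omega_i)\,\mathbf 1[a(\omega_i)\le\theta]$.

---

The sender does not use the decoder, so one publication serves every receiver. The receiver evaluates its original decoder $N$ times. When $B=\infty$, the distribution $q_D$ does not depend on $D$, and only the $N$ signs carry information about the data.

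## 5 Arbitrary queries

**Theorem 5.1.** *Consider a sketch of growth $(K,B)$ with $B\ge B_0$, or a $k$-bit protocol with $K=2^k$. Algorithm 1 is $\varepsilon$-private. For every $D$ there is a distribution $\pi_D$, supported within distance $L=O(K\log n/(\eta\varepsilon)^2)$ of $D$, such that for every receiver, with probability at least $0.9$,*
$$\sup_\theta\Bigl|\hat G(\theta)-\Pr_{D'\sim\pi_D,\;\rho}[\mathrm{Ans}(D')\le\theta]\Bigr|<\eta .$$
*Here $D'$ and $\rho$ are independent.*

The proof is in Appendix B. The theorem does not mention any statistic. The receiver recovers the distribution of the original answer, and can take its median or its mean.

**Corollary 5.2.** *Let $F$ have sensitivity 1. Suppose a $k$-bit sketch or protocol estimates $F(D,x)$ within $\Delta$ with probability at least $\frac12+\eta$, for all $D,x$. Then one $\varepsilon$-private publication lets each receiver estimate $F(D,x)$ within $\Delta+O(2^k\log n/(\eta\varepsilon)^2)$, with probability at least $0.9$.*

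The dependence on $\eta$ is polynomial. A long sketch made of many weak, short estimators should therefore be privatized by applying the theorem to one of those estimators.

The next corollary covers the hospital in §1. It makes no assumption about the algorithm that processes the sender's data.

**Corollary 5.3.** *Consider either of the following statistics.*

*(a) Derived columns. An arbitrary algorithm assigns labels $h_D(i)\in\{1,\dots,K\}$ to a public list of $m$ identifiers. The receiver holds $[0,1]$-valued functions $f_i$, and $F(D)=\frac1m\sum_i f_i(h_D(i))$.*

*(b) Fitted models. An arbitrary algorithm outputs a unit vector $v(D)$, in any dimension. The receiver holds a unit vector $x$, and $F(D)$ is the angle between $v(D)$ and $x$, divided by $\pi$. Here take $K=2$.*

*One $\varepsilon$-private publication gives each receiver, with probability at least $0.9$, an estimate of $F(D)$ with error at most*
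$$\eta+\max_{d(D,D')\le L}|F(D')-F(D)|.$$

Only the receiver's own query needs to be stable, and only near the actual dataset. The column or model as a whole may change drastically when one row is removed.

**Multi-way joins.** The same construction protects several parties at once. In a protocol among $p$ senders, each node of the tree belongs to one sender, and the answer depends on the coins and the leaf.

**Theorem 5.4.** *Let $F(D_1,\dots,D_p)$ have sensitivity 1 in each argument. Suppose a $k$-bit protocol estimates it within $\Delta$ with probability at least $2/3$. Given a common public random string, each sender can publish one $\varepsilon$-private message, with no interaction, so that anyone can estimate $F$ within*
$$\Delta+O\!\left(p\,4^k\Bigl(\frac{16\ln(200np)}{\varepsilon}\Bigr)^{2p}\right)$$
*with probability at least $0.9$.*

For $p=2$ this is a randomized counterpart of the theorem of [21]. The proof is in Appendix C.

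## 6 Optimality

### 6.1 A matching lower bound

**Theorem 6.1.** *There is a constant $c>0$ such that the following holds for $k\ge2$ and $0<\eta\le\frac16$, whenever $c2^k/(\eta\varepsilon)^2\ge1$. For some $n\ge c2^k/(\eta\varepsilon)^2$, there is a sensitivity-1 statistic such that:*

*(a) a $k$-bit sketch has error at most $2n/3$ with probability at least $\frac12+\eta$ on every input;*

*(b) no $(\varepsilon,\frac1{200n})$-private publication has error below $n$ with probability at least $2/3$ on every input.*

Privacy thus adds at least $n/3=\Omega(2^k/(\eta\varepsilon)^2)$ to the error, so Corollary 5.2 is tight up to its logarithm. The statistic, given in Appendix D, is a linear query of the kind studied in [10]. In this sense linear queries over joins are already as hard to privatize as any sketchable statistic.

### 6.2 What can be published

For a sensitivity-1 statistic, let $\mathrm{Priv}(\varepsilon)$ be the infimal worst-case error of an $\varepsilon$-private publication. Let $\mathrm{Sketch}(K,B)$ be the infimal worst-case error of a non-private sketch with growth $(K,B)$. Both are taken at success probability $2/3$.

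**Theorem 6.2.** *For every sensitivity-1 statistic and every $K\ge1$,*
$$\mathrm{Sketch}\Bigl(K,\frac1{2\varepsilon}\Bigr)\;\le\;\mathrm{Priv}(\varepsilon)\;\le\;\mathrm{Sketch}(K,B_0)+O\!\left(\frac{K\log n}{\varepsilon^2}\right),$$
*where $B_0=O(K^2\log^2n/\varepsilon^3)$.*

The proof is in Appendix E. Up to these changes in the parameters, a statistic can be served by a private repository exactly when it has a sketch in which nearby datasets produce few messages.

**Future Work.** The sender searches over datasets and in general takes exponential time. It would be useful to know for which sketches this can be done efficiently. We do not know whether the factor $\log n$ is necessary, and we do not claim that the exponents in Theorems 5.4 and 6.2 are optimal.

# Appendices

## A Supporting Lemmas

### A.1 Proof of Lemma 4.1

Let $C_r(D)$ be the convex hull of $\{\phi_{D'}:d(D,D')\le r\}$, and let $m_r(D)$ be its point of minimum norm. Define
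$$\psi_D=\frac1L\sum_{r=0}^{L-1}m_r(D).$$
This is a convex combination of vectors $\phi_{D'}$ with $d(D,D')\le L$. Its coefficients define $\pi_D$.

If $m$ is the minimum-norm point of a convex set containing $v$, then $\langle m,v-m\rangle\ge0$. Therefore
$$\|v-m\|^2\le\|v\|^2-\|m\|^2.\tag{3}$$

Fix $D,D'$ at distance $j$. Put $\nu_r=\|m_r(D)\|^2$ and $\nu'_r=\|m_r(D')\|^2$. Both sequences are nonincreasing and lie in $[0,1]$. Both $m_r(D)$ and $m_r(D')$ belong to $C_{r+j}(D)$. Comparing each with $m_{r+j}(D)$ by (3) gives
$$\|m_r(D)-m_r(D')\|^2\le2(\nu_r+\nu'_r-2\nu_{r+j}).$$
The same bound holds with $\nu'_{r+j}$ in place of $\nu_{r+j}$. Averaging the two,
$$\|m_r(D)-m_r(D')\|^2\le2(\nu_r-\nu_{r+j})+2(\nu'_r-\nu'_{r+j}).$$
Summed over $r$, the right side telescopes to at most $4j$. Convexity of the squared norm gives $\|\psi_D-\psi_{D'}\|^2\le4j/L$. $\square$

### A.2 Proof of Lemma 4.2

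**Construction and privacy.** Put $\varepsilon'=\varepsilon/4$. For fixed $\omega$, ideal signs have mass function
$$T_D(s)=\prod_{i=1}^N\frac{1+\tau s_i\psi_D(\omega_i)}2 .$$
Call $D$ *tame* at $(\omega,s)$ if $|\ln T_D(s)-\ln T_{D'}(s)|\le\varepsilon'|D\setminus D'|$ for every $D'\subseteq D$. The empty dataset is always tame. Define
$$\tilde T_D(s)=\max_{H\text{ tame at }(\omega,s)}T_H(s)\,e^{-\varepsilon'd(D,H)}.$$
The algorithm outputs $s$ with probability proportional to $\tilde T_D(s)$. Adding or removing a row changes each weight, and hence their sum, by a factor of at most $e^{\varepsilon'}$. This proves (a).

**Comparison with subsets.** If $H$ is tame, then $T_H\le e^{\varepsilon'|H\setminus D|}T_{H\cap D}$. Consequently
$$\tilde T_D(s)\le\max_{D'\subseteq D}T_{D'}(s)\,e^{-\varepsilon'|D\setminus D'|}.\tag{4}$$
If $D$ is tame, the right side equals $T_D(s)$. Taking $H=D$ then shows that $\tilde T_D(s)=T_D(s)$.

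**A moment bound.** Draw $\omega\sim q^N$ and ideal signs for $D$. Fix $D'\subsetneq D$, and let $j=|D\setminus D'|$. Write $\ln(T_{D'}/T_D)=\sum_i\ell_i$, where
$$\ell_i=\ln\frac{1+\tau s_i\psi_{D'}(\omega_i)}{1+\tau s_i\psi_D(\omega_i)}.$$
Put $\zeta_i=\psi_{D'}(\omega_i)-\psi_D(\omega_i)$ and $t=1/(2\tau)\ge1$. Since $\tau\le\frac12$, we have $|t\ell_i|\le|\zeta_i|\le1$.

Given $\omega_i$, the quantity $-\mathbf E\ell_i$ is a Kullback–Leibler divergence. It is nonnegative, and at most the corresponding $\chi^2$ divergence
$$\frac{\tau^2\zeta_i^2}{1-\tau^2\psi_{D'}(\omega_i)^2}\le2\tau^2\zeta_i^2 .$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbf E[e^{\pm t\ell_i}\mid\omega_i]\le1+\tau\zeta_i^2+\zeta_i^2\le1+\tfrac32\zeta_i^2 .$$
Independence and the hypothesis of (b) now give $\mathbf E\,e^{\pm t\sum_i\ell_i}\le e^{\lambda j}$.

Let $X_{D'}=|\sum_i\ell_i|-\varepsilon'j$. Since $t\varepsilon'=2\lambda$, we have $\mathbf E\,e^{tX_{D'}}\le2e^{-\lambda j}$. At most $n^j$ subsets of $D$ omit exactly $j$ rows, so
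$$\xi:=\sum_{D'\subsetneq D}\mathbf E\,e^{tX_{D'}}\le2\sum_{j\ge1}(ne^{-\lambda})^j\le2.5\,ne^{-\lambda}.$$

**Total variation.** For fixed $\omega$, let $\alpha$ and $\beta$ be the sums of $T_D(s)$ and $\tilde T_D(s)$, respectively, over those $s$ at which $D$ is not tame. At each such $s$ we have $\max_{D'}X_{D'}>0$. By (4) and $t\ge1$, both $1$ and $\tilde T_D(s)/T_D(s)$ are then at most $\sum_{D'}e^{tX_{D'}}$. Hence $\mathbf E\alpha\le\xi$ and $\mathbf E\beta\le\xi$.

The normalizing constant of $\tilde T_D$ is $1-\alpha+\beta\le1+\beta$. The actual and ideal distributions therefore overlap in mass at least $(1-\alpha)/(1+\beta)\ge1-\alpha-\beta$. Averaging over $\omega$ bounds their distance by $2\xi$. $\square$

### A.3 Uniform estimation over thresholds

**Lemma A.1.** *Let $(Y_i,a_i)$, for $i=1,\dots,N$, be independent and identically distributed real pairs. Let $H(\theta)=\sum_iY_i\mathbf 1[a_i\le\theta]$. Then*
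$$\mathbf E\sup_\theta|H(\theta)-\mathbf EH(\theta)|\le4\sqrt{N\,\mathbf EY_1^2}.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbf E\sup_\theta|\sum_i\sigma_iY_i\mathbf 1[a_i\le\theta]|$, where the $\sigma_i$ are independent fair signs. Condition on the pairs and sort them by $a_i$. The sums are then partial sums of a martingale. Doob's $L_2$ inequality bounds their expected maximum absolute value by $2(\sum_iY_i^2)^{1/2}$. Jensen's inequality finishes the proof. $\square$

## B Arbitrary Queries: Proof of Theorem 5.1

**The sampling distribution.** For finite $B$,
$$w_D=(1-e^{-2/B})\sum_{r\ge0}e^{-2r/B}\,\mathbf 1_{E_{D,r}}.$$
By (2), both $Z_D:=\int w_D\,d\mu$ and $\int w_Du^2\,d\mu$ are at most
$$K\,\frac{1-e^{-2/B}}{1-e^{-1/B}}\le2K.\tag{5}$$
For $B=\infty$, both are at most $K$ directly from (2). Thus $q_D$ is a distribution, and $q_D(\bot)\ge\frac12$.

**Privacy.** If $d(D,D')=1$, then $w_D$ and $w_{D'}$ are within a factor $e^{2/B}$ at every point. Moreover,
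$$q_D(\bot)-q_{D'}(\bot)=\frac{Z_{D'}-Z_D}{4K}\le\frac{e^{2/B}-1}{2}\le(e^{2/B}-1)\,q_{D'}(\bot).$$
Each sample is therefore $(2/B)$-private. The $N$ samples cost $2N/B\le\varepsilon/2$. By Lemma 4.2(a), the signs cost another $\varepsilon/2$.

**Passing to ideal signs.** The functions $\psi_D$ are mixtures of indicators, so they take values in $[0,1]$. Since $w_D\le1$, Lemma 4.1 gives
$$N\,\mathbf E_{q_D}(\psi_D-\psi_{D'})^2\le\frac{N}{4K}\cdot\frac{4\,d(D,D')}{L}\le\tfrac23\lambda\,d(D,D').$$
By Lemma 4.2(b), we may analyze ideal signs at a cost of $1/40$ in probability.

**Bias.** By (1), the target function is $G(\theta)=\int\psi_Du\,\mathbf 1[a\le\theta]\,d\mu$, and $\int\psi_Du\,d\mu=1$. With ideal signs,
$$\mathbf E\hat G(\theta)=\int w_D\psi_Du\,\mathbf 1[a\le\theta]\,d\mu .$$
The function $\psi_D$ vanishes outside $E_{D,L}$, and on that set $1-2L/B\le w_D\le1$. Hence $|\mathbf E\hat G(\theta)-G(\theta)|\le2L/B\le\eta/2$ for every $\theta$.

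**Deviation.** Apply Lemma A.1 with $Y_i=4Ks_iu(\omega_i)/(N\tau)$. By (5), $\mathbf E_{q_D}u^2\le\frac12$, so
$$\mathbf E\sup_\theta|\hat G(\theta)-\mathbf E\hat G(\theta)|\le\frac{4\sqrt8\,K}{\tau\sqrt N}\le\frac\eta{40}.$$
By Markov's inequality, the supremum is below $\eta/2$ except with probability $1/20$. The total failure probability is at most $1/20+1/40<0.1$. $\square$

### B.1 Proof of Corollary 5.2

Return the least $\theta$ with $\hat G(\theta)\ge\frac12$, or an arbitrary value if there is none. Write $F=F(D,x)$. For $D'\sim\pi_D$, the answer $\mathrm{Ans}(D')$ is within $\Delta+L$ of $F$ with probability at least $\frac12+\eta$. On the event of Theorem 5.1, it follows that $\hat G(\theta)<\frac12$ for all $\thet<F-\Delta-L$, and that $\hat G(F+\Delta+L)>\frac12$. The returned value is therefore within $\Delta+L$ of $F$. $\square$

### B.2 Proof of Corollary 5.3

For (a), let $\rho$ be a uniform identifier $i$. The message is $h_D(i)$, and the decoder applies $f_i$ to it.

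For (b), let $\rho$ be a standard Gaussian vector. The message is $\mathrm{sign}\langle\rho,v(D)\rangle$. The decoder returns 1 if this differs from $\mathrm{sign}\langle\rho,x\rangle$, and 0 otherwise. The probability of returning 1 is the angle divided by $\pi$ [8].

In both cases the answer lies in $[0,1]$ and has mean $F(D)$. On the event of Theorem 5.1, the estimate $\int_0^1(1-\hat G(\theta))\,d\theta$ is within $\eta$ of $\mathbf E_{D'\sim\pi_D}F(D')$. $\square$

## C Multi-way Joins: Proof of Theorem 5.4

Let $q$ be the distribution of $\omega=(\rho,\ell)$, where $\ell$ is a uniformly random leaf. Set
$$\lambda=\ln(200np),\qquad\tau=\frac{\varepsilon}{16\lambda},\qquad N=\left\lceil\Bigl(\frac{480\cdot2^k}{\tau^p}\Bigr)^2\right\rceil,\qquad L=\left\lceil\frac{6N}{\lambda}\right\rceil.$$
The common random string is a sample $\omega\sim q^N$.

For sender $j$, let $\phi^j_D$ indicate that the leaf is consistent with input $D$. Its norm in $L_2(q)$ is at most 1. Lemma 4.1 gives functions $\psi^j_D$ and distributions $\pi^j_D$. Sender $j$ uses these functions to publish $s^j=\mathrm{Signs}(D_j,\omega)$, which is private by Lemma 4.2(a).

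Since $4N/L\le\frac23\lambda$, Lemma 4.2(b) applies to each sender. We may therefore treat all the signs as ideal, and conditionally independent given $\omega$, at a total cost of $1/40$. Define
$$\hat G(\theta)=\frac{2^k}{N\tau^p}\sum_{i=1}^N\mathbf 1[a(\omega_i)\le\theta]\prod_{j=1}^ps^j_i .$$
Its expectation is $2^k\,\mathbf E_q\bigl[\mathbf 1[a\le\theta]\prod_j\psi^j_{D_j}\bigr]$. Exactly one leaf is consistent with any tuple of inputs. This expectation is thus the distribution function of the protocol's answer on independent inputs $D'_j\sim\pi^j_{D_j}$.

By Lemma A.1, the expected uniform deviation is at most $4\cdot2^k/(\tau^p\sqrt N)\le1/120$. So the deviation is below $1/6$ except with probability $1/20$. The argument of B.1 now gives error at most $\Delta+pL$. $\square$

## D Lower Bound: Proof of Theorem 6.1

Let $g$ be the largest odd integer not exceeding $\max\{1,1/(72\eta^2)\}$, so that $g\ge1/(216\eta^2)$. Put
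$$M=2^{k-1}g,\qquad n=\left\lfloor\frac{M}{20000\,\varepsilon^2}\right\rfloor .$$
Then $M$ is even, and $n$ has the stated size with $c=5\cdot10^{-8}$.

A dataset has at most one row $(i,y)$ for each identifier $i\in\{1,\dots,n\}$, with label $y\in\{1,\dots,M\}$. The receiver holds vectors $x_i\in\{\pm1\}^M$. The statistic is
$$F(D,x)=\sum_{(i,y)\in D}x_i(y).$$

**The sketch.** Divide the labels into $2^{k-1}$ groups of size $g$. The coins choose a uniform identifier $i$ and independent fair signs $\sigma_y$. If $(i,y)\in D$, the message consists of the group of $y$ and the sign $\sigma_y$. If $i$ is absent, it consists of the first group and a fresh fair sign. On receiving a group $\Gamma$ and a sign $\sigma$, the receiver outputs
$$\frac n3\,\sigma\cdot\mathrm{sign}\Bigl(\sum_{y'\in\Gamma}\sigma_{y'}x_i(y')\Bigr).$$

The sign of this output has mean $\kappa F/n$, where $\kappa=2^{1-g}\binom{g-1}{(g-1)/2}$ is the correlation between a majority of $g$ bits and one of them. We have $\kappa=1$ for $g=1$, and $\kappa\ge1/\sqrt{2g}$ in general. Hence $\kappa\ge6\eta$.

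If $|F|\le n/3$, either output has error at most $2n/3$. Otherwise the output with the correct sign does, and it occurs with probability at least $\frac12+\frac\kappa6$. This proves (a).

**The hard distributions.** Include every identifier, with independent uniform labels $y_i$. For $b\in\{\pm1\}$, independently draw each $x_i$ uniformly among the vectors with coordinate sum zero and $x_i(y_i)=b$. Then $F=bn$.

Let $U$ be the uniform distribution on zero-sum sign vectors. Given $y_i$, the vector $x_i$ has density $1+b\,x_i(y_i)$ with respect to $U$, so its marginal distribution is $U$.

Let $z$ be an $(\varepsilon,\delta)$-private publication with $\delta=1/(200n)$. The $x_i$ are independent, and $x_1,\dots,x_{i-1}$ can be generated from $y_{-i}$ with fresh randomness. The chain rule and data processing give
$$I(x;z)\le\sum_iI(x_i;z\mid y_{-i}).\tag{6}$$

**One term of (6).** Fix $y_{-i}$. Let $P_y$ be the density of $z$ when $y_i=y$, and let $P_0$ be its density when row $i$ is absent. Let $P'_y$ be $P_y$ clipped pointwise to $[e^{-\varepsilon}P_0,e^{\varepsilon}P_0]$. Write
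$$\bar P=\mathbf E_yP_y,\qquad r=\mathbf E_y|P_y-P'_y| .$$
Privacy implies $\int r\le2\delta$.

Given $z$, the density of $x_i$ with respect to $U$ is $1+bh$, where $h=\mathbf E_y[x_i(y)P_y]/\bar P$ and $|h|\le1$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the term in (6) is at most $\int\bar P\,\mathbf E_Uh^2$.

The region where $r>\bar P/2$ contributes at most $4\delta$. Elsewhere,
$$P_0\le e^\varepsilon(\bar P+r)\le5\bar P,\qquad\text{so}\qquad |P'_y-P_0|\le2\varepsilon P_0\le10\varepsilon\bar P .$$
Because $x_i$ sums to zero, $h$ differs from $\mathbf E_y[x_i(y)(P'_y-P_0)]/\bar P$ by at most $r/\bar P$. The covariance matrix of $U$ has largest eigenvalue $M/(M-1)\le2$. On this second region, therefore,
$$\mathbf E_Uh^2\le\frac{400\varepsilon^2}{M}+\frac{2r^2}{\bar P^2}\le\frac{400\varepsilon^2}{M}+\frac r{\bar P}.$$

**Conclusion.** Integrating and summing over $i$,
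$$I(x;z)\le n\Bigl(\frac{400\varepsilon^2}{M}+6\delta\Bigr)\le0.05 .$$
By Pinsker's inequality, the law of $(x,z)$ is within total variation distance $0.16$ of the product of its marginals. That product does not depend on $b$. The laws for $b=1$ and $b=-1$ are therefore at distance less than $1/3$.

An estimate with error below $n$ reveals $b$ through its sign. If this happened with probability at least $2/3$ on every input, the distance would be at least $1/3$. This proves (b). $\square$

## E Characterization: Proof of Theorem 6.2

The second inequality follows from Theorem 5.1 with $\eta=1/6$ and the argument of B.1.

For the first, let $\mathcal M$ be $\varepsilon$-private. Let $\nu$ be the average of its output distributions over $\mathcal D$. The output on $D$ has a density $\varphi_D\le|\mathcal D|$ with respect to $\nu$.

The public coins are an infinite sequence of independent pairs $(z_i,v_i)$, with $z_i\sim\nu$ and, independently, $v_i$ uniform on $[0,|\mathcal D|]$. The message is the first index $i$ such that $v_i\le\varphi_D(z_i)$. The selected $z_i$ is distributed as $\mathcal M(D)$, so the original receiver keeps its accuracy.

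It remains to bound the growth. Fix $D$ and $r$. Let $\varphi^-$ and $\varphi^+$ be the pointwise minimum and maximum of $\varphi_{D'}$ over $d(D,D')\le r$. Since $\mathcal D$ is closed under subsets, we can pass from $D$ to $D'$ through $D\cap D'$ one row at a time. Privacy then gives
$$\int\varphi^-d\nu\ge e^{-\varepsilon r},\qquad\int\varphi^+d\nu\le e^{\varepsilon r}.$$

Every message produced by such a $D'$ is an index with $v_i\le\varphi^+(z_i)$. It also occurs no later than the first index with $v_i\le\varphi^-(z_i)$. The number of indices satisfying both conditions is geometric, with mean
$$\frac{\int\varphi^+d\nu}{\int\varphi^-d\nu}\le e^{2\varepsilon r}.$$
The sketch thus has growth $(1,\frac1{2\varepsilon})$, and hence growth $(K,\frac1{2\varepsilon})$ for every $K\ge1$. $\square$
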